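\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent Proof. \quad}
\newcommand{\epf}{\hfill $\square$ \medskip}

\begin{document}
\title{Non-Airy fluctuations for layered directed solid-on-solid models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Fleming and Forrester found the Airy process along the back row of an $N\times N$ array of i.i.d.\ heights conditioned to be monotone. We show that this does not extend from one layer to two. Fix $L$, and condition i.i.d.\ heights on an $N\times N\times L$ grid to be monotone. Suppose that the back row of the top layer is observed away from the corners, at a height near which the height density is continuous and positive. With the centring and scaling used for one layer, its finite-dimensional distributions converge to those of a stationary process that depends only on $L$. The logarithms of the left and right tails of the one-point law are asymptotic to $-Ls^3/12$ and $-4s^{3/2}/3$. Hence different $L$ give affinely inequivalent laws, and for $L\ge2$ no centring and scaling produces the GUE Tracy--Widom distribution.
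\end{abstract}

\section{Introduction}
The Airy process \cite{PS02} describes the edge of many two-dimensional random surfaces. It is known, for example, to govern the arctic boundary of lozenge tilings of a large class of polygons \cite{AH21}. One expects it to be insensitive to the local rules defining the surface, and it is natural to ask which local changes it can withstand.

A convenient setting for this question is the directed solid-on-solid model of Fleming and Forrester \cite{FF11}. Here independent heights with a common density $h$ are placed on an $N\times N$ grid and conditioned to increase along rows and columns. For uniform heights the model is determinantal, and the back row converges to the Airy process away from the corners. A change of variables transfers the result to every $h$ that is continuous and positive at the height being observed. Marchal \cite{Ma15} obtained the one-point limit for square Young tableaux from the same model.

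The change of variables works for any system of inequalities between the heights. This suggests extending the theorem to other periodic systems of inequalities in two dimensions, of which the simplest is a slab of $L$ layers, each lying below the one before. We show that the extension fails already for $L=2$, and we determine how much of it survives. For fixed $L$, the limiting profile of the back row, the exponents, the scale constants and the independence of $h$ are all unchanged. But the limit is a stationary process $\mathcal A_L$ whose one-point distribution function $\Phi_L$ satisfies
\begin{equation}\label{tails}
\log\Phi_L(-s)\sim-\frac{L}{12}s^3,\qquad \log\big(1-\Phi_L(s)\big)\sim-\frac43s^{3/2}\qquad(s\to\infty).
\end{equation}
The number of layers can therefore be read off from the limit law, however that law is normalized. Roughly speaking, the back row can be raised on its own, while lowering it requires all $L$ layers to be pushed down.

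Non-Airy edge processes are known to arise from exceptional paths \cite{AFM10}, and from external fields that grow from one path to the next \cite{CIW19}. Our example has neither, since all heights have the same law and the inequalities are translation invariant. What changes the limit is entropic repulsion between the layers. For the repulsion of ordered surfaces see \cite{BEF86,Ve06,AGP26}; we know of no earlier determination of its effect on an Airy edge. We have no determinantal formula for $L\ge2$, and proceed by monotone comparison. Two ideas are borrowed: comparison with a solvable surface of slightly different curvature is from \cite{AH21}, and resampling from a stopping line is from \cite{CH14}. A single comparison loses a power of $\log N$, and we remove this loss by an induction over scales.

The model is defined in Section 2. Section 3 contains estimates for one layer, and Section 4 transfers them to $L$ layers. In Section 5 we construct $\mathcal A_L$ and prove (\ref{tails}) for uniform heights. The result for a general density is Theorem \ref{main} in Section 6.

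\section{Definition of the layered model}
Fix $L\ge1$. Let $x_{i,j,a}$ ($1\le i,j\le N$, $1\le a\le L$) be independent with density $h$, and condition on
\begin{equation}\label{ineq}
x_{i,j,a}<x_{i+1,j,a},\qquad x_{i,j,a}<x_{i,j+1,a},\qquad x_{i,j,a+1}<x_{i,j,a}.
\end{equation}
Thus layer 1 is on top, and $L=1$ is the model of \cite{FF11}. Until Section 6 the heights are uniform on $[0,1]$. We give the height 0 to sites with $i\le0$ or $j\le0$, and the height 1 to the remaining sites with $i>N$ or $j>N$.

As in \cite{FF11}, the diagonals of the grid are called lines. For $j\le l\le N$ put $y^{(l)}_{j,a}=x_{l+1-j,\,N+1-j,\,a}$. We call this the height in row $j$ on line $l$, so that row 1 is the back row. Within a layer, (\ref{ineq}) becomes
$$
y^{(l)}_{j+1,a}<y^{(l-1)}_{j,a}<y^{(l)}_{j,a}.
$$
The other $N-1$ lines are obtained by interchanging the first two coordinates of $x$.

Fix $S\in(0,1)$ and integers $l_0=l_0(N)$ with $l_0/N\to S$. Let $d(S)=\frac12\big(1+\sqrt{S(2-S)}\big)$, and define $\sigma,\tau>0$ by
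\begin{equation}\label{st}
\tau\, d'(l_0/N)^2=2\sigma^2,\qquad \tau^2d''(l_0/N)=-2\sigma .
\end{equation}
These are the constants of \cite{FF11}. The scaled heights are
\begin{equation}\label{scal}
X_{j,a}(t)=\frac{y_{j,a}^{(l)}-d(l/N)}{\sigma N^{-2/3}},\qquad l=l_0+t\tau N^{2/3},
\end{equation}
with $l$ rounded to the nearest integer. We write $X=X_{1,1}$, and omit $a$ when $L=1$. The typical value of $X_j$ will be $-\omega(j)$, where
$$
\omega(j)=(3\pi j/2)^{2/3}.
$$
The constants $C,c,K_0$ depend only on $L$ and $S$, and $N$ is always taken to be large. All estimates are uniform for $l_0/N$ near $S$.

Let $\Lambda$ be a finite set of sites, and let $\xi$ assign values in $[-\infty,\infty]$ to its outer boundary $\partial\Lambda$. Denote by $\mu^\xi$ the uniform law on the configurations in $\Lambda$ that satisfy all the inequalities (\ref{ineq}) involving a site of $\Lambda$. We call $\xi$ admissible if these configurations have finite positive volume. A random array is \emph{Gibbs in $\Lambda$} if, given its boundary values $\xi$, its law in $\Lambda$ is $\mu^\xi$. The model is Gibbs in every subset of the grid, and remains so after conditioning on heights outside that subset.

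\begin{proposition}\label{comp}
(a) If $\xi\le\xi'$ are admissible, then $\mu^\xi(A)\le\mu^{\xi'}(A)$ for every increasing set $A$.

(b) Let $x$ be Gibbs in $\Lambda$, and let $x'$ be Gibbs in $\Lambda$ after conditioning on an event $\mathcal O$. Fix any boundary values $\xi$ and an increasing set $A$. Suppose that on an event $\mathcal E\subset\mathcal O$ we have $x'\ge\xi$ on $\partial\Lambda$ and $x'\notin A$. Then
$$
\Pr(x\in A,\ x\le\xi\text{ on }\partial\Lambda)\le\Pr(\mathcal E^c).
$$
The same holds with the order reversed.
\end{proposition}

\pf If $x$ is allowed by $\xi$ and $x'$ by $\xi'$, then $x\wedge x'$ is allowed by $\xi$ and $x\vee x'$ by $\xi'$. The two densities thus satisfy $p(x\wedge x')p'(x\vee x')\ge p(x)p'(x')$, which implies (a) by Preston's theorem \cite{Pr74}.

For (b), let $m$ be the supremum of $\mu^\zeta(A)$ over admissible $\zeta\le\xi$. The probability to be bounded is at most $m$. By (a), $\mu^{\zeta'}(A)\ge m$ for all admissible $\zeta'\ge\xi$. Hence $m\le\Pr(\mathcal E^c\,|\,\mathcal O)\le\Pr(\mathcal E^c)$. \epf

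Usually $x'$ will be a \emph{stack}. By this we mean that its layers are independent one-layer models, each with its sites translated and its heights subjected to an increasing affine map. If every site of $\Lambda$ comes from a site of the corresponding grid, then a stack is Gibbs in $\Lambda$ given the event $\mathcal O$ that its layers are correctly ordered there.

\section{A single layer of uniformly distributed heights}
\subsection{The heights on one line}
Let $L=1$, $1\le l\le N$ and $b=N-l$. By \cite{FFN12} or \cite[Theorem 3]{Ma15}, the points $\zeta_j=2y_j^{(l)}-1$ form the Jacobi unitary ensemble, with density on $(-1,1)^l$ proportional to
\begin{equation}\label{JUE}
\prod_{i<j}(\zeta_i-\zeta_j)^2\prod_i(1-\zeta_i^2)^b .
\end{equation}
We need bounds that are uniform in $l$, and also bounds at the edge that contain no factor $\log N$. Both follow from the loop equation method of \cite{BMP22}, which we adapt to (\ref{JUE}).

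Put $r=\sqrt{1-b^2/N^2}=2d(l/N)-1$. The measure with density
\begin{equation}\label{dens}
\frac{N\sqrt{r^2-x^2}}{\pi(1-x^2)},\qquad |x|<r,
\end{equation}
has mass $l$ and Stieltjes transform $G_0(z)=(bz-N\sqrt{z^2-r^2})/(1-z^2)$. Let $G(z)=\sum_i(z-\zeta_i)^{-1}$.

\begin{proposition}\label{loop}
For $z=x+i\eta$ with $|x|\le r$ and $\eta>0$, and for all integers $q\ge1$,
$$
\|G(z)-G_0(z)\|_{L^{2q}}\le C\sqrt q/\eta .
$$
\end{proposition}

\pf The function $f(w)=(1-w^2)/(z-w)=(1-z^2)/(z-w)+z+w$ vanishes at $\pm1$. Integration by parts in (\ref{JUE}) gives $\E[PF]=-\E\sum_if(\zeta_i)\partial_iF$ for smooth $F$, where
$$
P=(1-z^2)G^2-2bzG+N^2-b^2=(1-z^2)uv .
$$
Here $u=G-G_0$, $v=G-G_1$ and $G_1=-G_0-b/(z-1)-b/(z+1)$. Since $|1-z^2|\ge\eta\max(1,|z|)$, we have $|f|\le3|1-z^2|/\eta$ on $[-1,1]$. Also $\sum_i|z-\zeta_i|^{-2}=|\im G|/\eta$. The choice $F=P^{q-1}\bar P^q$ therefore gives
\begin{equation}\label{l1}
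\E|uv|^{2q}\le6q\eta^{-2}\,\E\big[|uv|^{2q-2}\,|u+v|\,|\im G|\big].
\end{equation}

Let $D=u-v=2Ni\sqrt{r^2-z^2}/(1-z^2)$. The number $r^2-z^2$ has positive real part, and the argument of $1-z^2$ lies between 0 and that of $r^2-z^2$. Hence $\arg D\in[\pi/4,3\pi/4]$. As $\im G<0$ and $\im G_1\ge|\im G_0|$, it follows that
$$
|v|\ge|\im G|+\tfrac12\im D\ge|\im G|+|D|/3 .
$$
In particular $|u|\le4|v|$ and $|v|\le|u|+|D|\le7|v|$. The right side of (\ref{l1}) is thus at most $30q\eta^{-2}\E[|u|^{2q-2}|v|^{2q}]$. H\"older's inequality with weight $|v|^{2q}$ now gives $\E|uv|^{2q}\le(30q\eta^{-2})^q\E|v|^{2q}$. Replace $|v|$ by $|u|+|D|$ on both sides, at the cost of a factor $7^{2q}$. The result follows because $|u|^{2q}$ and $(|u|+|D|)^{2q}$ are positively correlated. \epf

Let $\nu(x)$ be the number of $\zeta_i$ above $x$, and let $\nu_0(x)$ be the mass of (\ref{dens}) above $x$. Define $\gamma_j\in[-r,r]$ by $\nu_0(\gamma_j)=j$, for $0\le j\le l$. Put $\epsilon=2\sigma N^{-2/3}$. On the lines with $|t|\le2N^{1/9}$, expansion of (\ref{dens}) at $r$ gives
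\begin{equation}\label{edge}
\nu_0(r-\epsilon s)=\frac{2}{3\pi}s^{3/2}\big(1+{\rm O}(N^{-2/9})\big),\qquad 0\le s\le N^{1/10}.
\end{equation}

\begin{proposition}\label{count}
(a) With probability $1-{\rm o}(1)$, $|\nu(\gamma_j)-j|<\log^2N$ for all $j$, on all lines.

(b) For $|t|\le2N^{1/9}$ and $s\ge0$, $\Pr(X_1(t)>s)\le Ce^{-cs}$.

(c) For $|t|\le2N^{1/9}$, $1\le s\le N^{1/10}$ and $w\ge1$,
$$
\Pr\Big(\Big|\#\{j:X_j(t)>-s\}-\frac2{3\pi}s^{3/2}\Big|>w\Big)\le Ce^{-cw^2/(1+\log s)^2}+Ce^{-cw^{5/3}} .
$$
\end{proposition}

\pf Let $\Theta(z)$ be $\sum_i\arg(z-\zeta_i)$ minus the corresponding integral against (\ref{dens}). For real $y\ne0$,
$$
\Big|\pi\chi_{y<0}-\arg(y+i\delta)+\frac{\delta y}{y^2+\delta^2}\Big|\le\frac{C\delta^2}{y^2+\delta^2}.
$$
Integrating against both measures gives a form of Pleijel's formula,
\begin{equation}\label{pl}
\pi(\nu-\nu_0)(x)=\Theta(z)+{\rm O}\big(\delta|u(z)|+\delta|\im G_0(z)|\big),\qquad z=x+i\delta,
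\end{equation}
where again $u=G-G_0$. The increment of $\Theta$ along a path is $\im\int u\,dz$. For a path lying over $[-r,r]$, Proposition \ref{loop} bounds its $L^{2q}$ norm by $C\sqrt q\int|dz|/\im z$. Recall that a bound $B\sqrt q$ on all $L^{2q}$ norms implies a tail bound $Ce^{-cw^2/B^2}$.

For (a) take $\delta=N^{-2}$. The density (\ref{dens}) is at most $N/(\pi\sqrt{1-x^2})$, so $\delta|\im G_0|\le1$. Also $\Theta(x+iN)={\rm O}(1)$. A vertical path gives $\|(\nu-\nu_0)(x)\|_{L^{2q}}\le C\sqrt q\log N$, and (a) follows by a union bound.

On the lines considered in (b) and (c) we have $|\im G_0(x+i\delta)|\le CN\sqrt{r-x+\delta}$. The number of points within $\epsilon s$ of $r$ is therefore at most
\begin{equation}\label{near}
2\epsilon s\,|\im G(r+i\epsilon s)|\le Cs^{3/2}+2\epsilon s\,|u(r+i\epsilon s)|,
\end{equation}
and the last term has $L^{2q}$ norm at most $C\sqrt q$.

Write $\zeta=\cos\theta$ and $r=\cos\theta_0$. The ensemble is determinantal, with one-point function $\rho(\theta)=\sum_{k<l}\psi_k(\theta)^2$, where $\psi_k$ is a multiple of $(\sin\theta)^{b+1/2}P_k^{(b,b)}(\cos\theta)$. By \cite[\S4.7]{Sz75},
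$$
\psi_k''=\Big(\frac{b^2-1/4}{\sin^2\theta}-(k+b+\tfrac12)^2\Big)\psi_k .
$$
Since $\sin\theta_0=b/N$, the bracket is at least $cN^{4/3}$ for $\theta\le\theta_0-N^{-2/3}$. In this range $\rho''\ge\kappa^2\rho$ with $\kappa=cN^{2/3}$. As $\rho(0)=\rho'(0)=0$, this implies $\rho'\ge\kappa\rho$. The integral of $\rho$ over $[\theta_0-2N^{-2/3},\theta_0]$ is bounded, by (\ref{near}). Hence $\E\nu(r+\epsilon s)\le Ce^{-cs}$, which gives (b).

Hadamard's inequality for the correlation functions now gives $\Pr(\nu(r+\epsilon s)\ge k)\le(Ce^{-cs})^k$. Take $k=\lceil w/3\rceil$, let $s$ be a small multiple of $w^{2/3}$, and use (\ref{near}) for the remaining points. This shows that
$$
\Pr(\nu(r)>w)\le Ce^{-cw^{5/3}}.
$$
Finally, for $s$ as in (c), apply (\ref{pl}) at $r$ and at $x=r-\epsilon s$ with $\delta=\epsilon/s$. Join $r+i\delta$ to $x+i\delta$ by three sides of a rectangle reaching height $\epsilon s$. This bounds the $L^{2q}$ norm of $\nu(x)-\nu(r)-\nu_0(x)$ by $C\sqrt q(1+\log s)$. Together with (\ref{edge}), these two estimates give (c). \epf

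\subsection{The heights along the rows}
A union bound over all lines would bring back a factor $\log N$. To avoid it we use the fact that a row seldom falls far below its chord. This holds for the top layer with any $L$, and we suppress the index $a=1$.

\begin{proposition}\label{dip}
Let $j\le l_1<l_2\le N$, $m=l_2-l_1\ge2$ and $u\ge1$. Condition on all heights except those of the top layer in rows $1,\dots,j$ on lines strictly between $l_1$ and $l_2$. Put $\alpha=y_j^{(l_1)}$ and $\beta=y_j^{(l_2)}$. With conditional probability at least $1-2je^{-u^2}$,
$$
y_j^{(l_1+i)}\ge\alpha+(\beta-\alpha)\Big(\frac im-\frac{4ju}{\sqrt m}\Big),\qquad 0<i<m .
$$
\end{proposition}

\pf For $k\le j$ let $U_k(1)<\dots<U_k(m-1)$ be independent sets of uniform order statistics, with $U_k(0)=0$ and $U_k(m)=1$. Let $\mathcal E$ be the event that $|U_k(i)-i/m|\le u/\sqrt m$ for all $k$ and $i$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} gives $\Pr(\mathcal E^c)\le2je^{-u^2}$. On $\mathcal E$ the rows
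$$
\alpha+(\beta-\alpha)\big(U_k(i)-4(k-1)u/\sqrt m\big),\qquad k=1,\dots,j,
$$
interlace, and the last of them obeys the stated bound. Their end values are at most the true ones. Set row $j+1$ and layer 2 equal to $-\infty$, and apply Proposition \ref{comp}(b) with $\mathcal O$ the event that these rows interlace. \epf

\begin{proposition}\label{one}
Let $L=1$, $1\le T\le N^{1/9}$ and $J=K^{12}$, where $K$ is an integer with $K_0\le K\le\log^4N$. With probability at least $1-Te^{-cK^{5/3}}$, for all $|t|\le T$ and $j\le2J$,
\begin{equation}\label{good}
X_j(t)>-\omega(j+K),\qquad X_j(t)\le-\omega(j-K)\ \text{ if } j>K,\qquad X_1(t)\le K^2 .
\end{equation}
\end{proposition}

\pf Mark every $m$-th line, where $m=\lfloor J^{-8}N^{2/3}\rfloor$, and put $k=K/10$. By Proposition \ref{count}, apart from an event of probability $CTJ^9e^{-cK^{5/3}}$, all marked lines with $|t|\le2T$ satisfy
\begin{equation}\label{net}
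X_j>-\omega(j+k),\qquad X_j\le-\omega(j-k)\ \text{ if }j>K,\qquad X_1\le K^2/10 .
\end{equation}

We apply Proposition \ref{dip} with $u=J$ to pairs of lines at distance between $m$ and $2m$. In each case (\ref{net}) will ensure that $\beta-\alpha\le Cm/N$. The curve $d$ differs from its chord by ${\rm O}(m^2/N^2)$. So the conclusion is that, except with probability $4Je^{-J^2}$, the function $X_j$ falls at most $CJ^{-2}$ below its own chord. This error is much smaller than $\omega(x+1)-\omega(x)$ for $x\le3J$. Taking consecutive marked lines proves the first bound in (\ref{good}).

For the second bound, let $l_1<l_2<l_3$ be consecutive marked lines, and suppose that $l$ is the first line between $l_1$ and $l_2$ on which $X_j>-\omega(j-K)$. This event, and (\ref{net}) on line $l_3$, do not involve the heights strictly between $l$ and $l_3$. Apply Proposition \ref{dip} to $l$ and $l_3$. At $l_2$ the chord gives weight at least $1/2$ to line $l$. So, except with conditional probability $4Je^{-J^2}$, on line $l_2$ we have
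$$
X_j\ge-\tfrac12\omega(j-K)-\tfrac12\omega(j+k)-CJ^{-2}>-\omega(j-k),
$$
by the concavity of $\omega$. This contradicts (\ref{net}). The events corresponding to different $l$ are disjoint, so summing over $l$ costs nothing.

The third bound is proved in the same way, since $\frac12K^2-\omega(K)>K^2/10$. A union bound over $j$ and the marked lines completes the proof. \epf

\section{Rigidity for several layers}
For an integer $K$, let $\mathcal R_K$ be the event that for all layers $a$ and all $|t|\le K^4$,
\begin{equation}\label{RK}
X_{1,a}(t)\le2LK^2,\qquad |X_{j,a}(t)+\omega(j)|\le6LKj^{-1/3}\quad(4LK\le j\le K^4).
\end{equation}
Our aim is to show that $\mathcal R_K$ is likely for large $K$ independent of $N$. We deduce it from information on the boundary of the box
$$
\Lambda(J,T)=\{\text{sites of all layers with }1\le j<J,\ |t|<T\}.
$$
With $J=K^{12}$, let $\mathcal H(K,T)$ be the event that for all $a$ and all $|t|\le T$,
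$$
X_{1,a}(t)\le T^2/(4J),\qquad|X_{J,a}(t)+\omega(J)|\le K^{-1/2}.
$$
Observe that $\mathcal R_{K^3}\subset\mathcal H(K,K^{12})$ for $K\ge K_0$. The induction starts with a comparison on the whole grid.

\begin{proposition}\label{start}
Uniformly for $\log N\le K\le\log^3N$, the event $\mathcal H(K,N^{1/10})$ has probability $1-{\rm o}(1)$.
\end{proposition}

\pf Let $Y^1,\dots,Y^L$ be independent one-layer models, and put $M=\lceil\log^2N\rceil$. Consider the stack
$$
x'_{i,j,a}=Y^a_{i+k_a,\,j+k_a},\qquad k_a=2M(L-a).
$$
Let $\Lambda$ consist of the sites of the slab with $i+k_a,\,j+k_a\le N$. At each site of $\partial\Lambda$ either $x=0$ or $x'=1$, so the boundary values are ordered. Suppose that all the copies satisfy Proposition \ref{count}(a). Then on any line, the $(j-2M)$-th point of one copy is above $\gamma_{j-M}$ and the $j$-th point of another is not. So the layers of $x'$ are ordered.

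Proposition \ref{comp}(b) now shows that, with probability $1-{\rm o}(1)$, we have $2y^{(l)}_{J,a}-1\le\gamma_{J-2LM}$ on all lines with $|t|\le N^{1/10}$. The choice $k_a=-2M(a-1)$ similarly gives the lower bound $\gamma_{J+2LM}$. By (\ref{edge}),
$$
|X_{J,a}+\omega(J)|\le CMK^{-4}\le K^{-1/2}.
$$

For the back row use instead the stack $x'_{i,j,a}=Y^a_{i,j}+(L-a)N^{-1/2}\log N$, with $\Lambda$ the whole slab. Line $l$ of one layer has the law of the spectrum of the $l\times l$ corner of $UQU^*$, where $Q$ is a projection of rank $N$ and $U$ is Haar distributed in $U(2N)$ \cite{Co05}. Each eigenvalue is a 2-Lipschitz function of $U$. It therefore deviates from its mean by more than $\delta$ with probability at most $2e^{-cN\delta^2}$ \cite[Ch.~5]{Me19}. So the layers of this stack are also ordered with probability $1-{\rm o}(1)$. Propositions \ref{comp}(b) and \ref{count}(b) then give, with probability $1-{\rm o}(1)$,
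$$
X_{1,a}(t)\le CN^{1/6}\log N\le N^{1/5}/(4J),\qquad|t|\le N^{1/10}.
$$
\epf

For the inductive step we compare with squares of slightly different size. The resulting change of curvature is negligible at the centre of the box, but dominates at its sides.

\begin{proposition}\label{step}
For $K_0\le K\le\log^3N$ and $K^{12}\le T\le N^{1/10}$,
$$
\Pr\big(\mathcal H(K,T)\setminus\mathcal R_K\big)\le CTe^{-cK^{5/3}}.
$$
\end{proposition}

\pf Put $J=K^{12}$, $N'=N\pm\lceil N/J\rceil$, $\lambda=N'/N$ and $l_0'=\lfloor\lambda l_0\rfloor$. For each sign take $L$ independent one-layer models of size $N'$. Denote their heights by $\tilde y_{j,a}^{(l)}$ and their scaled heights about $l_0'$ by $\tilde X_{j,a}$. Let $\mathcal E$ be the event that they all satisfy (\ref{good}) for $|t|\le2T$. Then $\Pr(\mathcal E^c)\le CTe^{-cK^{5/3}}$.

Place on line $l$ of the original grid the heights
$$
d(l_0/N)+\lambda\big(\tilde y_{j,a}^{(l-l_0+l_0')}-d(l_0'/N')\big),
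$$
and let $Z^\pm_{j,a}(t)$ be their scaled values according to (\ref{scal}). Expand $d$ to second order and use (\ref{st}). For $|t|\le T$ the scaled remainder is ${\rm O}(N^{-1/30})$. On $\mathcal E$ we have $|\tilde X_{j,a}|\le CJ^{2/3}$ for $1\le j\le2J$, and so
\begin{equation}\label{Z}
Z^\pm_{j,a}(t)=\tilde X_{j,a}\pm\varepsilon t^2+{\rm O}(K^{-4}),\qquad\varepsilon=|1-\lambda^{-1}|\in\Big[\frac1{2J},\frac2J\Big].
\end{equation}
Here $\tilde X_{j,a}$ is evaluated on the corresponding line. We use three stacks, with scaled heights
\begin{align*}
X^{\rm I}_{j,a}&=Z^+_{j-2K(L-a),\,a}+2K^{-1/2},\\
X^{\rm II}_{j,a}&=Z^+_{j,a}+2K^2(L-a)+2K^{-1/2},\\
X^{\rm III}_{j,a}&=Z^-_{j+2K(a-1),\,a}-2K^{-1/2}.
\end{align*}
The domain is $\Lambda(J,T)$, except that for stack I we remove the sites with $j\le2K(L-a)$.

On $\mathcal E$ the layers of each stack are ordered. For I and III this is because $\tilde X_{i,a}>-\omega(i+K)\ge\tilde X_{i+2K,a+1}$. For II it is because corresponding heights of two copies differ by at most $K^2+\omega(2K)$.

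Next we check that on $\mathcal E$ the boundary values of I and II lie above, and those of III below, all values permitted by $\mathcal H(K,T)$.
\begin{itemize}
\item In row 0, and at the removed sites, the unscaled heights of I and II are at least 1. In row 0 those of III are at most 1.
\item In row $J$, (\ref{good}) and (\ref{Z}) give $Z^\pm_{i,a}=-\omega(J)\pm\varepsilon t^2+{\rm O}(K^{-3})$ for $|i-J|\le2LK$. So the shifts $\pm2K^{-1/2}$ suffice.
\item At $t=\pm T$, stacks I and II are at least $T^2/(2J)-CJ^{2/3}\ge T^2/(4J)$, since $T\ge J$. Stack III is at most $K^2+1-J/2\le-\omega(J)-1$. The true values lie between $X_{J,a}$ and $X_{1,a}$.
\end{itemize}

By Proposition \ref{comp}(b), apart from an event of the stated probability, the model inherits on $\mathcal H(K,T)$ the upper bounds that hold for I and II on $\mathcal E$, and the lower bounds that hold for III. For $|t|\le K^4$ we have $\varepsilon t^2\le2K^{-4}$. Stack II gives $X_{1,a}\le2LK^2$. For $4LK\le j\le K^4$, stacks I and III give
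$$
-\omega(j+2LK)-3K^{-1/2}\le X_{j,a}\le-\omega(j-2LK)+3K^{-1/2}.
$$
Since $2LK\omega'(j/2)\le5LKj^{-1/3}$ and $3K^{-1/2}\le K^{-1/3}\le Kj^{-1/3}$, this is (\ref{RK}). \epf

\begin{cor}\label{rig}
For every fixed integer $K\ge K_0$, $\ \limsup_{N\to\infty}\Pr(\mathcal R_K^c)\le e^{-K^{8/5}}$.
\end{cor}

\pf Let $K_*$ be the first term of the sequence $K,K^3,K^9,\dots$ that is at least $\log N$, so that $K_*\le\log^3N$. Propositions \ref{start} and \ref{step}, with $T=N^{1/10}$, give $\Pr(\mathcal R_{K_*}^c)={\rm o}(1)$. For each earlier term $k$, Proposition \ref{step} with $T=k^{12}$ gives $\Pr(\mathcal R_{k^3}\setminus\mathcal R_k)\le Ck^{12}e^{-ck^{5/3}}$. Now sum over $k$. \epf

In particular $\sup_{|t|\le T}|X(t)|$ is tight for each fixed $T$, because $X\ge X_{4LK,1}$.

\section{Scaled limits for several layers}
\subsection{The limiting process}
Fix $J$ and $T$. Let $f_a$ be quadratic polynomials, called floors. Let $e_{j,a}>f_a(\pm T)$, for $1\le j<J$ and $1\le a\le L$, be end values that decrease strictly in each index. Consider the paths
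$$
e_{j,a}+t^2-T^2+W_{j,a}(t),\qquad|t|\le T,
$$
where the $W_{j,a}$ are independent Brownian bridges from 0 to 0 with variance parameter 2. Condition the paths to decrease in each index, and condition path $(J-1,a)$ to stay above $f_a$. We call the result a \emph{Brownian ensemble}. If $\mathcal B$ is a Brownian ensemble, then by Brownian scaling so is
\begin{equation}\label{dil}
(D_\lambda\mathcal B)(t)=\lambda^{1/3}\mathcal B(\lambda^{-2/3}t)+(1-\lambda^{-1})t^2,\qquad|t|\le\lambda^{2/3}T .
\end{equation}

For $\mathbf t,\mathbf s\in\mathbb R^k$ let $F_N(\mathbf t,\mathbf s)=\Pr(X(t_i)\le s_i\text{ for all }i)$. Define $F_{\mathcal B}$ in the same way from $\mathcal B_{1,1}$. We regard the end values and floors as scaled boundary values for the sides and row $J$ of $\Lambda(J,T)$.

\begin{proposition}\label{brown}
Let $\mathcal B$ be a Brownian ensemble and let $|t_i|<T$. If, with probability at least $1-p-{\rm o}(1)$, the boundary values of the model lie below those of $\mathcal B$, then
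$$
\liminf_{N\to\infty}F_N(\mathbf t,\mathbf s)\ge(1-p)F_{\mathcal B}(\mathbf t,\mathbf s).
$$
If instead they lie above, the same holds with $1-F_N$ and $1-F_{\mathcal B}$ in place of $F_N$ and $F_{\mathcal B}$.
\end{proposition}

\pf Let $\xi$ be the boundary values given by $\mathcal B$. The function $F_{\mathcal B}$ is continuous in $\mathbf s$, so by Proposition \ref{comp}(a) it suffices to show that the scaled heights under $\mu^\xi$ converge to $\mathcal B$.

Omit for the moment the inequalities between different rows or layers. The rows are then independent. Each consists of $m\sim2T\tau N^{2/3}$ uniform order statistics on an interval of length $\sim md'(S)/N$. By Donsker's theorem for the uniform quantile process, the scaled rows converge in the uniform topology to the unconditioned paths. Here the first equation in (\ref{st}) gives the variance, and the second gives the term $t^2$.

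Up to errors ${\rm o}(1)$, the omitted inequalities state that the minima of finitely many differences of paths and floors are positive. In the limit these minima have no atom at 0, and they are all positive with positive probability. So the conditioned laws converge too. \epf

\begin{proposition}\label{conv}
The finite-dimensional distributions of $X$ converge to those of a stationary process $\mathcal A_L$, which does not depend on $S$ or on the choice of $l_0$.
\end{proposition}

\pf We first note a continuity property. Let $t,t'$ lie in a bounded set, with $|t-t'|\le\Delta^2\le1$. Apply Proposition \ref{dip}, with $j=1$, to an interval of scaled length $\Delta$ that has one end at $t$ and contains $t'$. If $|X|\le B$ at its ends, then with conditional probability at least $1-2e^{-u^2}$,
$$
X(t')\ge X(t)-2B\Delta-Cu\sqrt\Delta-{\rm o}(1).
$$
Interchanging $t$ and $t'$ and using tightness shows that for each $t$ and $\delta>0$,
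\begin{equation}\label{cont}
\lim_{\Delta\to0}\ \limsup_{N\to\infty}\ \sup_{|t'-t|\le\Delta^2}\Pr(|X(t')-X(t)|>\delta)=0 .
\end{equation}

For large $K$, fix a Brownian ensemble $\mathcal B$ with $J=K^4$, $T=J/2$, all floors equal to $-\omega(J)$, and end values in $(0,1)$. Put $\lambda_\pm=1\pm1/J$ and $\mathcal B^\pm=D_{\lambda_\pm}\mathcal B\pm K^{-1/4}$. The end values of $\mathcal B^\pm$ are $\pm J/4+{\rm O}(1)$. The floors of $\mathcal B^+$ are above $-\omega(J)+\frac12K^{-1/4}$, and those of $\mathcal B^-$ are below $-\omega(J)-\frac12K^{-1/4}$. On $\mathcal R_K$, row $J$ is within $6LK^{-1/3}$ of $-\omega(J)$ and row 1 is below $2LK^2$. So Proposition \ref{brown} applies to $\mathcal B^+$ from above and to $\mathcal B^-$ from below, with $p=e^{-K^{8/5}}$.

Fix $\mathbf t$, $\mathbf s$ and $\delta>0$. Put $Q_K=F_{\mathcal B}(\lambda_+^{-2/3}\mathbf t,\mathbf s)$ and $\theta=(\lambda_-/\lambda_+)^{2/3}$. For large $K$, (\ref{dil}) gives $F_{\mathcal B^-}(\theta\mathbf t,\mathbf s-\delta)\le Q_K\le F_{\mathcal B^+}(\mathbf t,\mathbf s+\delta)$. Therefore
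$$
\limsup_{N\to\infty}F_N(\theta\mathbf t,\mathbf s-\delta)-p\le Q_K\le\liminf_{N\to\infty}F_N(\mathbf t,\mathbf s+\delta)+p .
$$
Let $K\to\infty$, so that $\theta\to1$. By (\ref{cont}),
$$
\limsup_{N\to\infty}F_N(\mathbf t,\mathbf s-2\delta)\le\liminf_{K\to\infty}Q_K\le\liminf_{N\to\infty}F_N(\mathbf t,\mathbf s+\delta).
$$
The middle term involves neither $S$ nor $l_0$. The laws are tight and $\delta$ is arbitrary, so they converge, and to the same limit for all choices of $S$ and $l_0$.

Replacing $l_0$ by $l_0+\lfloor t\tau N^{2/3}\rfloor$ changes $\sigma$ and $\tau$ by factors $1+{\rm o}(1)$. Stationarity thus follows from (\ref{cont}). \epf

\subsection{Tails of the one-point distribution}
Let $\Phi_L$ be the distribution function of $\mathcal A_L(0)$. By \cite{FF11}, $\mathcal A_1$ is the Airy process, and so $\Phi_1$ is the GUE Tracy--Widom distribution (see also \cite[Theorem 2]{Jo08}). The case $L=1$ of (\ref{tails}) is well known; see e.g.\ \cite{RRV11}. To deduce the general case we must be able to stack layers that have been conditioned on a rare event. The next proposition allows this.

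\begin{proposition}\label{gci}
Let $\mathcal B,\mathcal B'$ be independent copies of a one-layer Brownian ensemble. Then
$$
\Pr\Big(\max_{j,t}|\mathcal B_j(t)-\mathcal B'_j(t)|>u\Big)\le2Je^{-u^2/(4T)}.
$$
The bound still holds after conditioning on $\{\mathcal B_1(0)\le x,\ \mathcal B_1'(0)\le x\}$, if this event has positive probability.
\end{proposition}

\pf In both cases we have two independent copies $V,V'$ of a Gaussian family of paths, each conditioned to lie in the same convex set. Before conditioning, $V-V'$ is centred and independent of $V+V'$. Given $V+V'$, the conditioning restricts $V-V'$ to a symmetric convex set. By the Gaussian correlation inequality \cite{Ro14}, symmetric convex sets are positively correlated under a centred Gaussian measure. So the conditioning can only increase the probability that $\max|V-V'|\le u$. Without conditioning, $V-V'$ consists of $J-1$ bridges of length $2T$ and variance parameter 4, and the bound follows from the reflection principle. \epf

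\begin{proposition}\label{tail}
The asymptotic formulas (\ref{tails}) hold for every fixed $L$.
\end{proposition}

\pf For large $s$ set
$$
J=\lceil s^{3.3}\rceil,\qquad T=s^{1.8},\qquad\lambda_\pm=1\pm s^{-1.3},\qquad u=s^{0.95},\qquad v=3Lu .
$$
Let $\mathcal B^1,\dots,\mathcal B^L$ be independent copies of a one-layer Brownian ensemble with these $J$ and $T$, floor $-\omega(J)$, and end values in $(0,1)$. Write $g(x)=\Pr(\mathcal B^1_1(0)\le x)$. Define two families of paths, with layers
$$
\mathcal C^+_a=D_{\lambda_+}\mathcal B^a+2(L+1-a)u,\qquad\mathcal C^-_a=D_{\lambda_-}\mathcal B^a-2au .
$$
Given the event $\mathcal O^\pm$ that its layers are ordered, $\mathcal C^\pm$ is an $L$-layer Brownian ensemble. Both events hold if all the copies are uniformly within $u$ of each other. Since $u^2/T=s^{0.1}$, Proposition \ref{gci} shows that this has probability at least $1/2$. It also has probability at least $1/2$ given that $\mathcal B^a_1(0)\le x$ for all $a$.

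We have $|\lambda_\pm-1|\,\omega(J)={\rm O}(s^{0.9})$ and $|\lambda_\pm-1|\,T^2=s^{2.3}$. So the floors of $\mathcal C^+$ are above $-\omega(J)+u$, and its end values are above $\frac12s^{2.3}$. The floors of $\mathcal C^-$ are below $-\omega(J)-u$, and its end values are below $-\frac12s^{2.3}$.

On $\mathcal R_{\lceil s\rceil}$, row $J$ of the model is within ${\rm o}(1)$ of $-\omega(J)$, and row 1 is below $Cs^2$. So Proposition \ref{brown} applies to $\mathcal C^+$ from above, with $p=e^{-s^{1.6}}$. On $\mathcal R_{\lceil s^2\rceil}$, row $J$ is within $Cs^{0.9}$ of $-\omega(J)$, and $\omega(J)={\rm O}(s^{2.2})$. So it applies to $\mathcal C^-$ from below, with $p=e^{-s^{3.2}}$.

On $\mathcal O^-$, the top path is below $x$ only if every layer is. For $|x|\le2s$, the dilations and shifts move the level $x$ at $t=0$ by less than $v$. We conclude that for such $x$,
\begin{gather}
\tfrac14g(x-v)^L\le\Phi_L(x)\le2g(x+v)^L+e^{-s^{3.2}},\label{t1}\\
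1-\Phi_L(x)\le2\big(1-g(x-v)\big)+e^{-s^{1.6}}.\label{t2}
\end{gather}
The same argument for one layer, with the same $g$ and $v$, gives (\ref{t1}) for $\Phi_1$ with exponent 1. The comparison from below also gives $1-\Phi_1(x)\ge\frac12(1-g(x+v))$. Eliminating $g$, we obtain
\begin{gather*}
\frac14\Big(\frac{\Phi_1(-s-2v)-e^{-s^{3.2}}}{2}\Big)^L\le\Phi_L(-s)\le2\big(4\Phi_1(-s+2v)\big)^L+e^{-s^{3.2}},\\
1-\Phi_L(s)\le4\big(1-\Phi_1(s-2v)\big)+e^{-s^{1.6}} .
\end{gather*}
Finally $\Phi_L\le\Phi_1$, by Proposition \ref{comp}(a) applied to the top layer with layer 2 lowered to $-\infty$. Since $v={\rm o}(s)$, the result follows from the case $L=1$. \epf

\section{The extent of universality}
We now return to a general density $h$, with distribution function $H$.

\begin{theorem}\label{main}
Fix $L\ge1$ and $0<S<1$, and let $l_0/N\to S$. Suppose that $H(x_S)=d(S)$, and that $h$ is continuous and positive near $x_S$. In the model (\ref{ineq}), with $l$ the integer nearest to $l_0+t\tau N^{2/3}$,
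$$
\frac{h(x_S)N^{2/3}}{\sigma}\Big(x_{l,N,1}-H^{-1}\big(d(l/N)\big)\Big)\longrightarrow\mathcal A_L(t)
$$
in the sense of finite-dimensional distributions. The process $\mathcal A_L$ is stationary and depends only on $L$. It is the Airy process for $L=1$, and for every $L$ its one-point distribution function satisfies (\ref{tails}).
\end{theorem}

\pf We use the change of variables of \cite{FF11}. Before conditioning, the variables $H(x_{i,j,a})$ are independent and uniform, and almost surely they are in the same order as the $x_{i,j,a}$. After conditioning they therefore form the model with uniform heights. Near $d(S)$ the function $H^{-1}$ is continuously differentiable, with derivative $1/h(x_S)$ at that point. Now apply the mean value theorem and Propositions \ref{conv} and \ref{tail}. \epf

\begin{cor}
No two of the distributions $\Phi_1,\Phi_2,\dots$ are related by an increasing affine map. Under the assumptions of Theorem \ref{main}, if $L\ge2$ there are no constants $\alpha_N>0$ and $\beta_N$ for which $(x_{l_0,N,1}-\beta_N)/\alpha_N$ converges to the GUE Tracy--Widom distribution, even along a subsequence.
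\end{cor}

\pf By (\ref{tails}), every function $F(s)=\Phi_L(\alpha s+\beta)$ with $\alpha>0$ satisfies
\begin{equation}\label{inv}
\lim_{s\to\infty}\frac{\log F(-s)}{\big(\log(1-F(s))\big)^2}=-\frac{3L}{64}.
\end{equation}
This proves the first assertion. The second follows from the convergence of types theorem. \epf

The ranks of the heights form a uniformly random linear extension of the $N\times N\times L$ box, that is, a solid standard Young tableau. With uniform heights, the rank of a site divided by $LN^2$ differs from its height by ${\rm O}(1/N)$ in probability. So $\mathcal A_L$ is also the limit along the corresponding edge of such a tableau.

The Tracy--Widom distribution with general parameter $\beta$ has logarithmic tails $-\beta s^3/24$ and $-2\beta s^{3/2}/3$ \cite{RRV11}, for which the limit in (\ref{inv}) is $-3/(32\beta)$. The only member of that family that could be an affine image of $\Phi_L$ is thus the one with $\beta=2/L$. In particular, for $L\ge3$ the limit is none of the three classical Tracy--Widom laws. We have not determined whether the agreement with $\beta=2/L$ goes beyond the leading order of the tails.

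\end{document}
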